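# A Sharp Dini Condition for the Parallel Dykstra Method for Generalized Equilibrium Problems without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the resolvent of a finite sum of monotone generalized equilibrium problems in a Hilbert space from the resolvents of its terms. The domains are only assumed to have a common point, so multipliers need not exist. Under the standard assumptions on the data, the parallel Dykstra method converges strongly if, on bounded sets, each bifunction satisfies $F(x,y)\le\sigma(\|x-y\|)$ for a nondecreasing $\sigma$ with $\int_0^1\sqrt{\sigma(t)}\,dt/t<\infty$. Among moduli that dominate $t^{1/6}$, this condition is also necessary for strong convergence on the whole class. A viscosity term with weights $1/(n+2)$ removes the condition, while weights of order $o(1/n)$ never do. The convergence theorem also covers the alternating Dykstra method for two terms and, for strongly monotone problems, the Uzawa and augmented Lagrangian methods.

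## 1. Introduction

Throughout, $H$ denotes a real Hilbert space. Consider a nonempty closed convex set $C\subseteq H$, a bifunction $F:C\times C\to\mathbb R$, and a function $\varphi:H\to\mathbb R\cup\{+\infty\}$ that is finite somewhere on $C$. The generalized equilibrium problem of Flores-Bazán [1] is to

$$\text{find } x\in C \text{ with } F(x,y)+\varphi(y)\ge\varphi(x),\quad\forall y\in C.\tag{1.1}$$

For $\varphi=0$ this is the equilibrium problem of Blum and Oettli [2]. The choice $F(x,y)=g(y)-g(x)$ gives the minimization of $g+\varphi$, and $F(x,y)=\langle Bx,y-x\rangle$ gives a mixed variational inequality. Saddle-point problems are a further special case.

Peng, Liou and Yao [3] gave a viscosity parallel algorithm for (1.1) combined with fixed point problems for strict pseudocontractions. Their theorem needs no constraint qualification between $C$ and $\operatorname{dom}\varphi$. However, each step evaluates the joint resolvent $u=S_rv$, defined by

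$$u\in C,\qquad F(u,y)+\varphi(y)+\tfrac1r\langle y-u,u-v\rangle\ge\varphi(u),\quad\forall y\in C,\tag{1.2}$$

and this is again a problem of type (1.1). We ask whether $S_r$ can be computed from the resolvent of $F$ and the proximal mapping of $\varphi$, still without a qualification.

More generally, let $(C_j,F_j,\varphi_j)$, $1\le j\le N$, be triples with resolvents $S^j_r$, and let $S_r$ be the resolvent of $(\bigcap C_j,\sum F_j,\sum\varphi_j)$. Given positive weights $\zeta_j$ with sum $1$, start from $x_0=v$, $q_0^j=0$, and put

$$\begin{aligned}
u_n^j&=S^j_{r/\zeta_j}(x_n+q_n^j),\\
q_{n+1}^j&=(1-\alpha_n)(x_n+q_n^j-u_n^j),\\
x_{n+1}&=\alpha_nv+(1-\alpha_n)\sum_{j=1}^N\zeta_ju_n^j .
\end{aligned}\tag{1.3}$$

For $\alpha_n\equiv0$ this is the parallel Dykstra method. Positive $\alpha_n$ add a viscosity term of Halpern's type [4].

Boyle and Dykstra [5] proved strong convergence of the cyclic method for projections onto closed convex sets with a common point. Gaffke and Mathar [6] treated the parallel form. Bauschke and Combettes [7] and Combettes [8] extended these methods to resolvents. For convex functions they too need only a common point of the domains. For general maximal monotone operators $A_j$ they assume

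$$v\in\operatorname{ran}\big(I+r(A_1+\dots+A_N)\big);\tag{1.4}$$

see also [9, Section 8.4.5] and [10]. Condition (1.4) says that multipliers exist. It can fail even for the normal cones of a disc and a tangent line.

Briceño-Arias [11] applied Douglas–Rachford splitting to two bifunctions, assuming that $\operatorname{span}(C-C)$ is closed or that multipliers exist. Ryu, Liu and Yin [12] analysed that splitting without multipliers for convex minimization, by means of function values. The product formula of Kato and Masuda [13] and the variational sum of Attouch, Baillon and Théra [14] avoid qualifications by letting the resolvent parameters tend to zero. The qualification-free proofs for Dykstra's method that we know all rest on a monotone dual objective, which (1.1) does not have.

In this paper we assume the standard conditions (A1)–(A5) below, proper lower semicontinuous convex $\varphi_j$, and $\bigcap_j(C_j\cap\operatorname{dom}\varphi_j)\ne\emptyset$. We prove three results.

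1. The parallel Dykstra method converges strongly to $S_rv$ if the $F_j$ satisfy a square-root Dini condition (Theorem 3.2). This covers hemicontinuous monotone operators that are bounded on bounded sets, and convex–concave functions that are Hölder continuous on bounded sets.
2. The condition is exact among moduli dominating $t^{1/6}$ (Theorem 4.2). For the modulus $(\log(e/t))^{-p}$, strong convergence holds for all problems if and only if $p>2$.
3. With $\alpha_n=1/(n+2)$ no such condition is needed (Theorem 3.2). Every sequence $\alpha_n=o(1/n)$ fails on some problem, even if $\sum\alpha_n=\infty$ (Theorem 4.1).

The main new step is estimate (3.9), which replaces the monotonicity of the dual objective. It is obtained from a perturbed form of the evolution variational inequality for gradient flows [15], and it is combined with dyadic averaging in the manner of Campanato [16]. The potential in the viscosity case is the known one for Halpern's iteration [17, 18]. The superposition of spikes in Section 4 is modelled on Fejér's continuous function with a divergent Fourier series [19].

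## 2. Preliminaries

The letter $K$ denotes constants that may change from line to line, and $\delta_V$ is the indicator function of $V$. We use the following assumptions on $F$:

(A1) $F(x,x)=0$ for $x\in C$;

(A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$ for $x,y,z\in C$;

(A4) each $F(x,\cdot)$ is convex;

(A5) each $F(x,\cdot)$ is lower semicontinuous.

Condition (A3) is weaker than the weak upper semicontinuity used in [3]. We call $(C,F,\varphi)$ *admissible* if $C$ is closed and convex, (A1)–(A5) hold, $\varphi$ is proper, convex and lower semicontinuous, and $C\cap\operatorname{dom}\varphi\ne\emptyset$. For $x\in C\cap\operatorname{dom}\varphi$ and $y\in C$ we write

$$G(x,y)=F(x,y)+\varphi(y)-\varphi(x).$$

We say that $F$ is *$\mu$-strongly monotone*, where $\mu>0$, if $F(x,y)+F(y,x)\le-\mu\|x-y\|^2$.

For a nonempty bounded set $Q\subseteq C$, let

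$$\omega_Q(t)=\sup\{F(x,y):x,y\in Q,\ \|x-y\|\le t\}.$$

The square-root Dini condition is:

(A6) for every such $Q$, the function $\sqrt{\omega_Q(t)}/t$ is integrable near $0$.

It places no restriction on $C$ or $\varphi$. Conditions (A1) and (A3)–(A6) are preserved if we add $\langle Mx,y-x\rangle$ to $F$, with $M$ continuous and affine.

The first lemma is a standard existence result (compare [2, 3]).

**Lemma 2.1.** *If $(C,F,\varphi)$ is admissible and $F$ is $\mu$-strongly monotone, then (1.1) has exactly one solution. In particular, $S_r$ is well defined for every admissible triple.*

*Proof.* Let $D=C\cap\operatorname{dom}\varphi$ and $G'(y,x)=G(y,x)+\frac\mu2\|x-y\|^2$. For $y\in D$, the set $\{x\in C:G'(y,x)\le0\}$ is closed and convex. It is bounded because $G(y,\cdot)$ has a continuous affine minorant.

Given $y_1,\dots,y_k\in D$, the numbers $g_{ij}=G'(y_i,y_j)$ satisfy $g_{ij}+g_{ji}\le0$. The minimax theorem gives a probability vector $\lambda$ with $\sum_jg_{ij}\lambda_j\le0$ for all $i$. Hence $\sum\lambda_jy_j$ lies in the $k$ corresponding sets. By weak compactness, some $w\in D$ satisfies $G(y,w)\le0$ for all $y\in D$.

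For $y\in D$ and $y_t=w+t(y-w)$, $0<t\le1$, convexity gives $0\le tG(y_t,y)+(1-t)G(y_t,w)$. Thus $G(y_t,y)\ge0$. Letting $t\downarrow0$ gives $G(w,y)\ge0$. Uniqueness follows from strong monotonicity. □

**Lemma 2.2.** *In the setting of Lemma 2.1, let $L$ be a bounded linear operator from $H$ to a Hilbert space $Y$, and let $c\in L(C\cap\operatorname{dom}\varphi)$. Let $w$ solve (1.1) on $\{z\in C:Lz=c\}$. For every $\varepsilon>0$ there is $\eta\in Y$ such that*

$$G(w,z)+\tfrac\mu2\|z-w\|^2+\langle\eta,Lz-c\rangle\ge-\varepsilon,\quad\forall z\in C.$$

*Proof.* Define

$$\psi(d)=\inf\{G(w,z)+\tfrac\mu2\|z-w\|^2:z\in C,\ Lz-c=d\}.$$

The function being minimized is convex, is bounded below, and has weakly compact sublevel sets. Their images under $z\mapsto Lz-c$ are the sublevel sets of $\psi$. So $\psi$ is proper, convex and lower semicontinuous. Since $\psi(0)=0$, it has an affine minorant of the form $-\varepsilon-\langle\eta,\cdot\rangle$. □

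## 3. Strong Convergence Theorems

We consider two alternative conditions:

(C1) $\alpha_n=0$ for all $n$, and the bifunctions involved satisfy (A6);

(C2) $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $1/\alpha_{n+1}\le1/\alpha_n+1$ for all $n$.

For example, $\alpha_n=(n+2)^{-\theta}$ satisfies (C2) when $0<\theta\le1$. We first treat a multiplier iteration that contains (1.3).

**Theorem 3.1.** *Let $(C,F,\varphi)$ be admissible with $F$ $\mu$-strongly monotone. Let $L:H\to Y$ be bounded and linear, let $c\in L(C\cap\operatorname{dom}\varphi)$, and let $w$ solve (1.1) on $\{z\in C:Lz=c\}$. Starting from $y_0=0$, define $z_n\in C\cap\operatorname{dom}\varphi$ and $y_{n+1}\in Y$ by*

$$\begin{gathered}
G(z_n,z)+\big\langle y_n+\tfrac12(Lz_n-c),\,L(z-z_n)\big\rangle\ge0,\quad\forall z\in C,\\
y_{n+1}=(1-\alpha_n)(y_n+Lz_n-c).
\end{gathered}\tag{3.1}$$

*If either (C1) or (C2) holds, then $z_n\to w$ strongly.*

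*Proof.* The point $z_n$ exists and is unique by Lemma 2.1. Put $d_n=Lz_n-c$ and $\bar y_n=y_n+\frac12d_n$.

Test the $n$th inequality with $z_m$ and the $m$th with $z_n$, and add. This gives $\mu\|z_n-z_m\|^2+\langle\bar y_n-\bar y_m,d_n-d_m\rangle\le0$, that is,

$$\|(y_n+d_n)-(y_m+d_m)\|^2+2\mu\|z_n-z_m\|^2\le\|y_n-y_m\|^2.\tag{3.2}$$

Testing with $w$ gives $\langle\bar y_n,d_n\rangle\le G(z_n,w)\le-G(w,z_n)-\mu\|z_n-w\|^2$. With $\varepsilon$ and $\eta$ as in Lemma 2.2, it follows that

$$\mu\|z_n-w\|^2+\|y_n+d_n-\eta\|^2\le\|y_n-\eta\|^2+2\varepsilon.\tag{3.3}$$

**Case (C1).** Here $y_{n+1}=y_n+d_n$.

*Step 1: convergence in the mean.* Sum (3.3). Since $\varepsilon$ is arbitrary,

$$\sum_{k<n}\|z_k-w\|^2=o(n),\qquad\|y_n\|^2\le Kn.\tag{3.4}$$

As $d_n=L(z_n-w)$, the numbers $\varepsilon_T=\frac2T\sum_{n<T}\|d_n\|^2$ tend to $0$.

Put $D_h(n)=\|y_{n+h}-y_n\|^2$. By (3.2), $D_h(n)$ is nonincreasing in $n$, and

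$$2\mu\sum_{k\ge n}\|z_{k+h}-z_k\|^2\le D_h(n)\le\|y_h\|^2\le Kh.\tag{3.5}$$

*Step 2: a substitute for the dual objective.* Define

$$E_n=-\varphi(z_n)-\langle\bar y_n,d_n\rangle.$$

Testing (3.1) with $w$, and using an affine minorant of $F(w,\cdot)$, we get

$$E_n\ge-\varphi(w)+F(w,z_n)+\mu\|z_n-w\|^2\ge\tfrac\mu2\|z_n-w\|^2-K.\tag{3.6}$$

An affine minorant of $\varphi$ and (3.4) give

$$\sum_{n<T}E_n=-\sum_{n<T}\varphi(z_n)-\tfrac12\|y_T\|^2\le KT.$$

Thus the $E_n$ are bounded below and have bounded means. By Markov's inequality there is $\kappa$ such that, for every $T\ge1$, at least half of the indices $n<T$ satisfy $E_n\le\kappa$. Call an index *good* if $E_n\le\kappa$.

By (3.6), the $z_n$ with good $n$ form a bounded set. Let $Q$ consist of the points of $C$ within distance $1$ of one of them. By (A6), there is $t_0\in(0,1]$ such that $\sigma(t)=\omega_Q(t_0t)$ is finite on $(0,1]$ and

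$$\sum_{i\ge0}\sqrt{\sigma(2^{-i/2})}<\infty.\tag{3.7}$$

*Step 3: decay of the dual increments.* Let $1\le h\le T$ and $\delta=\sqrt{h/T}$. Let $n$ be good and $m$ arbitrary. Put

$$\tau=\Big(1+\frac{\|z_m-z_n\|}{t_0\delta}\Big)^{-1},\qquad z=z_n+\tau(z_m-z_n).$$

Then $\|z-z_n\|\le t_0\delta$, so $F(z_n,z)\le\sigma(\delta)$. Test (3.1) with $z$, use the convexity of $\varphi$, and divide by $\tau$:

$$0\le\tau^{-1}\sigma(\delta)+\varphi(z_m)-\varphi(z_n)+\langle\bar y_n,d_m-d_n\rangle.$$

Equivalently, $\langle\bar y_m-\bar y_n,d_m\rangle\le E_n-E_m+\tau^{-1}\sigma(\delta)$.

The sequence $\hat E_n=\min\{E_n,\kappa\}$ is bounded. For all $n,m$, define

$$R(n,m)=\hat E_n-\hat E_m+\sigma(\delta)\Big(1+\frac{\|z_m-z_n\|}{t_0\delta}\Big).$$

For good $n$ we have $E_n-E_m\le\hat E_n-\hat E_m$, and hence

$$\tfrac12\|y_{m+1}-\bar y_n\|^2-\tfrac12\|y_m-\bar y_n\|^2=\langle\bar y_m-\bar y_n,d_m\rangle\le R(n,m).$$

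Sum over $n\le m<n+h$, and use $D_h(n)\le2\|y_{n+h}-\bar y_n\|^2+\frac12\|d_n\|^2$. For good $n<T$ we obtain

$$D_h(T)\le D_h(n)\le\|d_n\|^2+4\sum_{i<h}R(n,n+i).\tag{3.8}$$

If $n$ is not good, then $\hat E_n=\kappa$, so the right side of (3.8) is nonnegative. The sum of the right sides over all $n<T$ is therefore at least $\frac T2D_h(T)$.

For $i<h$, telescoping gives $\sum_{n<T}(\hat E_n-\hat E_{n+i})\le Kh$. By (3.5) and the Cauchy–Schwarz inequality,

$$\sum_{n<T}\|z_{n+i}-z_n\|\le K\sqrt{Th}=KT\delta.$$

Consequently

$$D_h(T)\le\varepsilon_T+Kh\Big(\frac hT+\sigma\big(\sqrt{h/T}\big)\Big),\qquad1\le h\le T.\tag{3.9}$$

*Step 4: convergence of the whole sequence.* Let $2^J\le T<2^{J+1}$, and put $a_k=2^{-k}\sum_{i<2^k}z_{T+i}$. Then $a_0=z_T$ and

$$a_{k+1}-a_k=2^{-k-1}\sum_{i<2^k}(z_{T+i+2^k}-z_{T+i}).$$

For $k\le J$, (3.5) and (3.9) give

$$\|a_{k+1}-a_k\|\le K\sqrt{2^{-k}D_{2^k}(T)}\le K\Big(2^{-k/2}\sqrt{\varepsilon_T}+2^{(k-J)/2}+\sqrt{\sigma(2^{(k-J)/2})}\Big).$$

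Fix $l\ge0$, take $T$ so large that $J>l$, and sum over $k<J-l$:

$$\|z_T-a_{J-l}\|\le K\sqrt{\varepsilon_T}+K\sum_{i>l}\Big(2^{-i/2}+\sqrt{\sigma(2^{-i/2})}\Big).$$

By (3.4), $\|a_{J-l}-w\|^2\le2^{l-J}\sum_{n<2T}\|z_n-w\|^2\to0$ as $T\to\infty$. Letting first $T\to\infty$ and then $l\to\infty$, and using (3.7), we get $z_T\to w$.

**Case (C2).** Put $t_n=1/\alpha_n$ and $W_n=(t_n-2)\|d_n\|^2-2\langle d_n,y_n\rangle$. By (3.2),

$$\|d_{n+1}-d_n\|^2+2\langle d_{n+1}-d_n,\,y_{n+1}-y_n\rangle\le0.$$

The recursion gives two expressions for the increment:

$$y_{n+1}-y_n=d_n-\frac{y_{n+1}}{t_n-1}=\Big(1-\frac1{t_n}\Big)d_n-\frac{y_n}{t_n}.$$

Pair the first with $d_{n+1}$ and the second with $d_n$. This yields

$$(t_n-1)\|d_{n+1}\|^2-2\langle d_{n+1},y_{n+1}\rangle\le(1-\alpha_n)W_n.$$

Since $t_{n+1}\le t_n+1$, we have $W_{n+1}\le(1-\alpha_n)W_n$ and $\sum\alpha_n=\infty$. Hence $\limsup W_n\le0$. Now (3.3) gives

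$$\mu\|z_n-w\|^2\le2\varepsilon+W_n-(t_n-1)\|d_n\|^2+2\langle\eta,d_n\rangle\le2\varepsilon+W_n+\frac{\|\eta\|^2}{t_n-1}.$$

Let $n\to\infty$ and then $\varepsilon\to0$. □

**Theorem 3.2.** *Let $(C_j,F_j,\varphi_j)$, $1\le j\le N$, be admissible, with $\bigcap_j(C_j\cap\operatorname{dom}\varphi_j)\ne\emptyset$. Let $r>0$, $v\in H$, and $\zeta_j>0$ with $\sum\zeta_j=1$. If either (C1) or (C2) holds, then the sequences $\{x_n\}$ and $\{u_n^j\}$ of (1.3) converge strongly to $S_rv$.*

*Proof.* Give $H^N$ the inner product $\sum_j\zeta_j\langle u^j,z^j\rangle$. Write $\bar u=\sum\zeta_ju^j$ and $(L\mathbf u)^j=u^j-\bar u$. Then $L$ is the orthogonal projection whose kernel is the diagonal.

Put $y_n^j=v-x_n-q_n^j$. Then $\mathbf y_0=0$, and (1.3) gives

$$u_n^j=S^j_{r/\zeta_j}(v-y_n^j),\qquad\mathbf y_{n+1}=(1-\alpha_n)(\mathbf y_n+L\mathbf u_n).\tag{3.10}$$

In particular, $L\mathbf y_n=\mathbf y_n$. Multiply the inequalities defining the $u_n^j$ by $r$ and add them. The result is (3.1) with $c=0$, for the set $\prod C_j$, the function $r\sum\varphi_j(u^j)$, and the bifunction

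$$\mathbf F(\mathbf u,\mathbf z)=r\sum_jF_j(u^j,z^j)+\big\langle\mathbf u-\tfrac12L\mathbf u-(v,\dots,v),\,\mathbf z-\mathbf u\big\rangle.$$

This triple is admissible, $\mathbf F$ is $\frac12$-strongly monotone, and $\mathbf F$ satisfies (A6) if every $F_j$ does. On the diagonal, its equilibrium problem is the one defining $S_rv$. Theorem 3.1 gives $u_n^j\to S_rv$, and then $x_n\to S_rv$. □

## 4. Sharpness of the Conditions

**Theorem 4.1.** *Let $\sigma:(0,1]\to(0,1]$ be nondecreasing, with $\sigma(0+)=0$ and $\int_0^1\sqrt{\sigma(t)}\,dt/t=\infty$. Let $\alpha_n\in[0,1)$ satisfy $n\alpha_n\to0$. Then there are a separable Hilbert space $H$, a bounded closed convex set $C$, a closed subspace $V$ meeting $C$, a point $v$, and a bifunction $F$ on $C$ such that:*

(i) *$F(x,y)=-F(y,x)$, and $F$ is affine in each variable;*

(ii) *$|F(x,y)-F(x,y')|\le K(\sigma(t)+t^{1/6})$ whenever $\|y-y'\|\le t$ and $0<t\le1$;*

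(iii) *for the triples $(C,F,0)$ and $(H,0,\delta_V)$, with $r=\zeta_1=\zeta_2=\frac12$, the sequence $\{x_n\}$ of (1.3) does not converge strongly.*

By (i) and (ii), $F$ is weakly continuous in each variable. It therefore satisfies (A1)–(A5), and also the stronger assumptions of [3].

*Proof. Step 1: a skew form.* For a Hilbert space $V$, let $H=V\oplus V\oplus\ell^2(V)$, and identify $V$ with the first summand. Sequences are indexed from $0$, and $Z$ denotes the left shift. For $e\in\ell^2(V)$, put

$$\begin{aligned}
Ue&=\tfrac12\big(-e_0-e_1,\ e_0-e_1,\ \sqrt2\,(e-Z^2e)\big),\\
Ae&=\tfrac12\big(3e_0+e_1,\ e_0+e_1,\ \sqrt2\,(e+2Ze+Z^2e)\big).
\end{aligned}$$

The formula for $U$ makes sense whenever $e-Ze\in\ell^2(V)$. We have

$$(U+A)e=\big(e_0,\ e_0,\ \sqrt2\,(e+Ze)\big).\tag{4.1}$$

The form $\Omega(e,e')=\langle Ae,Ue'\rangle$ equals

$$\tfrac14\langle e_0+e_1,e_0'-e_1'\rangle-\tfrac14\langle3e_0+e_1,e_0'+e_1'\rangle+\tfrac12\sum_{l\ge0}\langle e_l+2e_{l+1}+e_{l+2},\,e_l'-e_{l+2}'\rangle.\tag{4.2}$$

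For $e'=e$, the series telescopes to $\|e_0+e_1\|^2$, and the first two terms add up to $-\frac12\|e_0+e_1\|^2$. Thus $\Omega(e,e)=0$, so $\Omega$ is skew-symmetric. We also use (4.2) for scalar sequences.

*Step 2: a sequence with spikes.* Let $X_n$ be the Markov chain with $X_0=0$ that moves from $X_n$ to $0$, $X_n$ or $X_n+1$ with respective probabilities $\alpha_n$, $\frac34(1-\alpha_n)$ and $\frac14(1-\alpha_n)$. For fixed $\varepsilon>0$, the probability of a reset between times $\varepsilon n$ and $n$ is at most $\sum_{\varepsilon n\le l<n}\alpha_l$, which tends to $0$. The law of large numbers then gives $X_n/n\to\frac14$ in probability.

Put $\rho(s)=\sqrt{\sigma((s/4)^6)}$ for $0<s\le4$. Then $\int_0^1\rho(s)\,ds/s=\infty$. For $k\ge1$, choose $\theta_k\in(0,1)$ with $\int_{\theta_k}^1\rho(s)\,ds/s>4^k$. Next choose integers $T_k\ge2$, with $T_{k+1}\ge4T_k$, so large that

$$M_k:=\sum_{\theta_kT_k\le i\le T_k}\frac{\rho(i/T_k)}i\ge4^k,\qquad\mathbb P\big(|X_{8T_k}-2T_k|\le\theta_kT_k\big)\ge\tfrac12.\tag{4.3}$$

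We omit the index $k$ when it is fixed. Let $\pi_i=\rho(i/T)/(Mi)$ for $\theta T\le i\le T$, and $\pi_i=0$ otherwise, so that $\sum\pi_i=1$. Define a *spike* $b=b^k$ and a *clock* $c=c^k$ by

$$b_m=\sum_{i\ge|m-2T|}\pi_i,\qquad c_m=\min\Big\{1,\frac{(m-1)_+}{4T}\Big\}.$$

The spike vanishes outside $[T,3T]$ and equals $1$ for $|m-2T|\le\theta T$.

For $s\in[0,1]$, let $\Gamma(s)\in L^2(0,2)$ be the function $\lambda\mapsto\min\{\lambda,s\}$. The map $\Gamma$ is $\sqrt2$-Lipschitz, and $\Gamma(0)=0$. Set

$$V=\bigoplus_{k\ge1}\big(L^2(0,2)\oplus L^2(0,2)\big),\qquad f_m=\big(\Gamma(b_m^k),\,2^{-k}\Gamma(c_m^k)\big)_{k\ge1}.$$

The spikes have disjoint supports, so $f$ is bounded. Also $f_0=f_1=0$. Since $\sum_i\pi_i^2\le1/M_k$, we have $f-Zf\in\ell^2(V)$. Put $p_m=UZ^mf\in H$.

*Step 3: the modulus of continuity.* Fix $0<t\le1$ and finitely supported probability vectors $\nu,\nu'$ with $\|\sum(\nu_m-\nu_m')p_m\|\le t$. For a real sequence $(\phi_m)$, write $[\phi_m]=|\sum_m(\nu_m-\nu'_m)\phi_m|$. We claim that, for every $n$,

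$$\big[\Omega(Z^nf-f,\,Z^mf-f)\big]\le K(\sigma(t)+t^{1/6}).\tag{4.4}$$

All constants in this step are absolute. We begin with two observations for a fixed $k$.

**(a)** *If $\phi$ is $\Lambda$-Lipschitz on $[0,1]$, then $[\phi(b_m)]$ and $[\phi(b_{m+1})]$ are at most $K\Lambda\sqrt t$. With $c$ in place of $b$, the bound is $K2^k\Lambda\sqrt t$.*

Indeed, the first two components of $p_m$ show that $\sum(\nu_m-\nu_m')f_m$ and $\sum(\nu_m-\nu_m')f_{m+1}$ have norm at most $\sqrt2\,t$. Average a Lipschitz extension of $\phi$ over intervals of length $\sqrt t$. The result $\psi$ satisfies $|\psi-\phi|\le\Lambda\sqrt t$, $|\psi'|\le\Lambda$ and $|\psi''|\le2\Lambda/\sqrt t$. Moreover,

$$\psi(s)=\psi(0)+\psi'(1)\int_1^2\min\{\lambda,s\}\,d\lambda-\int_0^1\psi''(\lambda)\min\{\lambda,s\}\,d\lambda.$$

So $\psi(s)$ is an affine function of $\Gamma(s)$ whose linear part has norm at most $K\Lambda/\sqrt t$. This proves (a).

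**(b)** *If $|\phi_{m+1}-\phi_m|\le\Lambda/T$ for all $m$, and $\phi_m$ is constant for $m>4T$, then $[\phi_m]\le K2^k\Lambda\sqrt t$.*

For $m\ge1$, $\phi_m$ is a $4\Lambda$-Lipschitz function of $c_m$. The correction needed at $m=0$ is a $4\Lambda$-Lipschitz function of $c_{m+1}$. So (b) follows from (a).

The form in (4.4) is the sum of the contributions of the individual clocks and spikes. We estimate them separately.

*Clocks.* Let $s_m=2^{-k}\Gamma(c_m)$ and $\phi_m=\Omega(Z^ns-s,Z^ms-s)$. This sequence is constant for $m>4T$. Its increment is $-\Omega(e,e')$, where $e=Z^m(Zs-s)$ and $e'=Z^ns-s$. The entries of $e$ have norm at most $K2^{-k}/T$. The supremum norm and the total variation of $e'$ are at most $K2^{-k}$. By (4.2), the increment is at most $K4^{-k}/T$ in absolute value. Thus (b) gives $[\phi_m]\le K2^{-k}\sqrt t$.

*Spikes.* Let $s_m=\Gamma(b_m)$. This sequence is finitely supported, and $[\,\cdot\,]$ ignores constants. So it suffices to estimate $[\Omega(Z^ns,Z^ms)]$ for each $n\ge0$.

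Let $\chi_i(m)=1$ if $|m-2T|\le i$, and $\chi_i(m)=0$ otherwise. Then $s=\sum_i\gamma_i\chi_i$, where

$$\gamma_i=\Gamma\Big(\sum_{j\ge i}\pi_j\Big)-\Gamma\Big(\sum_{j>i}\pi_j\Big),\qquad\|\gamma_i\|\le\sqrt2\,\pi_i.$$

Put $\tilde\chi_i(m)=\frac32\chi_i(m)+\frac12\chi_i(m+1)$, and define $\Delta_{ij}(m)$ by

$$\Omega(Z^n\chi_i,Z^m\chi_j)=\tfrac12\operatorname{sgn}(i-j)\,\tilde\chi_i(n)\tilde\chi_j(m)+\Delta_{ij}(m).\tag{4.5}$$

Multiplying (4.5) by $\langle\gamma_i,\gamma_j\rangle$ and summing over $i,j\ge1$ gives $\Omega(Z^ns,Z^ms)$.

The first term of (4.5) contributes $\sum_j\lambda_j\tilde\chi_j(m)$, with $|\lambda_j|\le2\pi_j$. Since $\sum_j\lambda_j\chi_j(m)$ is a $2$-Lipschitz function of $b_m$, (a) bounds this contribution by $K\sqrt t$. It vanishes unless $\{n,n+1\}$ meets $[T_k,3T_k]$, which happens for at most one $k$.

It remains to treat $\Delta_{ij}$. If $e'$ is the $0$–$1$ sequence of an interval, then $e'-Z^2e'$ has at most four nonzero entries. Hence $|\Delta_{ij}|\le K$ by (4.2). Formula (4.2) also shows the following for finitely supported scalar sequences:

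- if $e=1$ within distance $2$ of the support of $e'$, then $\Omega(e,e')=\frac32e_0'+\frac12e_1'$;
- if $e=0$ there, then $\Omega(e,e')=0$.

Let $h=|n-m|$ and $i\ge j$. For $e=Z^n\chi_i$ and $e'=Z^m\chi_j$, the first case occurs when $i\ge h+j+2$, and then $\tilde\chi_j(m)\ne0$ forces $\tilde\chi_i(n)=2$. The second occurs when $i\le h-j-3$, and then $\tilde\chi_i(n)\tilde\chi_j(m)=0$. In both cases $\Delta_{ij}(m)=0$. Using skew-symmetry for $i<j$, we conclude that

$$\Delta_{ij}(m)\ne0\ \Longrightarrow\ \big|\max\{i,j\}-h\big|\le\min\{i,j\}+2.\tag{4.6}$$

Put $\xi=t^{1/3}$. First consider the pairs with $\min\{i,j\}\le\xi T$, say $j\le i$. For each $j$, condition (4.6) allows at most $\min\{7j,h+3\}$ values of $i$, and each is at least $\max\{j,h/4\}$. Over these pairs,

$$\sum\frac1{ij}\le\sum_{j\le\min\{h,\xi T\}}\frac{28}h+\sum_{h<j\le\xi T}\frac{h+3}{j^2}.$$

If $h\ge\sqrt\xi\,T$, this is at most $28\sqrt\xi=28t^{1/6}$. Otherwise it is at most $34$, and $i\le h+3j\le4\sqrt\xi\,T$, so that

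$$\rho(i/T)\rho(j/T)\le\rho(4\sqrt\xi)^2=\sigma(t).$$

In either case these pairs contribute at most $KM^{-2}(\sigma(t)+t^{1/6})$, uniformly in $m$.

Finally consider the pairs with $i,j>\xi T$. Fix $i,n,m$. Put $e=Z^n\chi_i$ and $e''=Z^{m+1}\chi_j-Z^m\chi_j$. The support of $e''$ lies in $\{2T-m-j-1,\ 2T-m+j\}$. When $m$ increases by $1$, the left side of (4.5) changes by $-\Omega(e'',e)$.

By (4.2), $\Delta_{ij}(m+1)=\Delta_{ij}(m)$ unless the support of $e''$ meets $\{0,1\}$, or meets $\{l,l+1,l+2\}$ for one of the at most four $l$ with $e_l\ne e_{l+2}$. This leaves at most $28$ values of $j$, each with $\pi_j\le1/(M\xi T)$. The total contribution of these pairs therefore has increments at most $K/(M\xi T)$, and it vanishes for $m>3T$. By (b), its seminorm is at most

$$K2^k\sqrt t/(M\xi)\le K2^{-k}t^{1/6}.$$

Summing all these bounds over $k$ proves (4.4).

*Step 4: the problem and its iterates.* Let $\mathcal S$ be the convex hull of the shifts $Z^mf$. Let $C$ be the closure of $U\mathcal S$, and let $v=Uf$. Define

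$$F(Ug,Ug')=\Omega(g-f,\,g'-f),\qquad g,g'\in\mathcal S.$$

By (4.4) and skew-symmetry, $F$ is well defined and uniformly continuous. It extends to $C\times C$ with properties (i) and (ii).

The points $p_m$ are bounded, and their last two components tend to $0$. So $C$ is bounded, and any weak cluster point of $\{p_m\}$ lies in $C\cap V$.

Since $\Omega(g-f,g-f)=0$, we have $F(Ug,y)=\langle A(g-f),y-Ug\rangle$ for all $y\in C$. Hence

$$S^1_1\big(Ug+A(g-f)\big)=Ug,\qquad g\in\mathcal S.\tag{4.7}$$

Let $g^n=\mathbb E\,Z^{X_n}f\in\mathcal S$. Then $g^0=f$ and

$$g^{n+1}=\alpha_nf+(1-\alpha_n)\big(\tfrac34g^n+\tfrac14Zg^n\big).$$

We claim that, in (3.10), $y_n^1=-y_n^2=-(U+A)(g^n-f)$. This holds for $n=0$. Suppose it holds for $n$, and write $g=g^n$. By (4.7), $u_n^1=Ug$. Since $f_0=f_1=0$, (4.1) gives $u_n^2=P_V(v+y_n^1)=(-g_0,0,0)$. Therefore

$$\tfrac12(u_n^1-u_n^2)=\tfrac14(U+A)(g-Zg),$$

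and (3.10) gives the claim for $n+1$.

It now follows from (1.3) that the first component of $x_n$ is $-g_0^n=-\mathbb Ef_{X_n}$. Let $\iota_k\in V$ be the function equal to $1$ on $(1,2)$ and to $0$ elsewhere, placed in the $k$th spike coordinate. These vectors are orthonormal, and (4.3) gives

$$\langle x_{8T_k},\iota_k\rangle=-\mathbb E\,b^k_{X_{8T_k}}\le-\tfrac12\quad\text{for every }k.$$

Thus $\{x_n\}$ has no strong limit. □

**Theorem 4.2.** *Let $\sigma:(0,1]\to(0,1]$ be nondecreasing, with $\sigma(0+)=0$ and $t^{1/6}=O(\sigma(t))$ as $t\to0$. The following are equivalent.*

(i) *In every Hilbert space, (1.3) with $\alpha_n\equiv0$ converges strongly for all data as in Theorem 3.2 whose bifunctions satisfy $\omega_Q(t)=O(\sigma(t))$ as $t\to0$ for every bounded $Q$, with this bound assumed in place of (A6).*

(ii) *$\int_0^1\sqrt{\sigma(t)}\,dt/t<\infty$.*

*For $\sigma(t)=(\log(e/t))^{-p}$ with $p>0$, they hold if and only if $p>2$.*

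*Proof.* If (ii) holds, the bifunctions satisfy (A6), and Theorem 3.2 applies. If (ii) fails, apply Theorem 4.1 with $\alpha_n\equiv0$. Its property (ii), with $y'=x$, gives $\omega_C(t)=O(\sigma(t))$. □

## 5. Applications

We first split the joint resolvent (1.2). Write $T_r$ for the resolvent of $(C,F,0)$.

**Theorem 5.1.** *Let $(C,F,\varphi)$ be admissible, $r>0$ and $v\in H$. Starting from $y_0=0$, put*

$$u_n=T_{2r}(v-y_n),\qquad u_n'=\operatorname{prox}_{2r\varphi}(v+y_n),\qquad y_{n+1}=(1-\alpha_n)\big(y_n+\tfrac12(u_n-u_n')\big).$$

*If either (C1) or (C2) holds, then $u_n$ and $u_n'$ converge strongly to $S_rv$.*

*Proof.* This is (3.10) for $(C,F,0)$ and $(H,0,\varphi)$ with equal weights. □

The next result concerns the alternating algorithm of [7].

**Theorem 5.2.** *Let $(C_j,F_j,\varphi_j)$, $j=1,2$, be admissible and satisfy (A6), with $\bigcap_j(C_j\cap\operatorname{dom}\varphi_j)\ne\emptyset$. Let $r>0$, $x_0=v$, $p_0=q_0=0$, and*

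$$\begin{aligned}
u_n&=S_r^1(x_n+p_n),&p_{n+1}&=x_n+p_n-u_n,\\
x_{n+1}&=S_r^2(u_n+q_n),&q_{n+1}&=u_n+q_n-x_{n+1}.
\end{aligned}$$

*Then $u_n$ and $x_n$ converge strongly to $S_rv$.*

*Proof.* By induction, $x_n+p_n+q_n=v$. In $H^2$, put $z_n=(u_n,x_{n+1})$, $y_n=q_n$, $L(u,x)=u-x$ and $c=0$. The two resolvent inequalities, multiplied by $r$, add up to (3.1) for the function $r\varphi_1(u)+r\varphi_2(x)$ and the bifunction

$$rF_1(u,u')+rF_2(x,x')+\big\langle\tfrac12(u+x)-v,\,u'-u\big\rangle+\tfrac12\langle x-u,\,x'-x\rangle.$$

This bifunction is $\frac12$-strongly monotone and satisfies (A6). On $\ker L$, the problem is the one defining $S_rv$. Apply Theorem 3.1. □

We also obtain Uzawa's method ($\beta=0$) and the augmented Lagrangian method ($\beta=\gamma$) without assuming that a Lagrange multiplier exists.

**Theorem 5.3.** *Let $C,F,\varphi,\mu,L,c,w$ be as in Theorem 3.1, and let $F$ satisfy (A6). Let $\beta\ge0$ and $\gamma>0$ satisfy $(\gamma-2\beta)\|L\|^2<2\mu$. For any $\lambda_0\in Y$, define $z_n\in C\cap\operatorname{dom}\varphi$ by*

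$$\begin{gathered}
G(z_n,z)+\langle\lambda_n+\beta(Lz_n-c),\,L(z-z_n)\rangle\ge0,\quad\forall z\in C,\\
\lambda_{n+1}=\lambda_n+\gamma(Lz_n-c).
\end{gathered}$$

*Then $z_n\to w$ strongly.*

*Proof.* Add $\langle\lambda_0+(\beta-\frac\gamma2)(Lx-c),L(y-x)\rangle$ to $F(x,y)$. The new bifunction is strongly monotone, and the constrained problem is unchanged. Apply Theorem 3.1 with $\sqrt\gamma L$, $\sqrt\gamma c$ and $y_n=(\lambda_n-\lambda_0)/\sqrt\gamma$. □

**Remark 5.4.** (1) Conditions (A1)–(A6) hold for $F(x,y)=\langle Bx,y-x\rangle$ whenever $B:C\to H$ is monotone, hemicontinuous and bounded on bounded sets. This includes $B=I-T$ for a strict pseudocontraction $T$. They also hold for $F((a,b),(a',b'))=\Psi(a',b)-\Psi(a,b')$, where $\Psi$ is convex–concave on a product of closed convex sets and Hölder continuous on bounded sets.

(2) For $F_j=0$ and $\alpha_n\equiv0$, Theorems 3.2 and 5.2 reduce to the results for convex functions in [7, 8]. For bifunctions satisfying (A6), they remove assumption (1.4) from the operator results of those papers.

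(3) The usual viscosity conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$, as used in [3], do not suffice for (1.3). Theorem 4.1 applies to $\alpha_n=1/((n+3)\log(n+3))$.

(4) Our theorems concern resolvents and strongly monotone problems. They do not assert that the unregularized problem (1.1) can be solved from separate resolvents. Sharpness is proved for strong convergence of the parallel scheme, by an infinite-dimensional example. We leave open the weights $\alpha_n\sim a/n$ with $0<a<1$.
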